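# Learning Hidden Markov Models over Long Horizons in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent sequences are needed to learn, in polynomial time and in total variation, the law of the first $H$ symbols of a full-rank hidden Markov model. Spectral methods come with a bound that is quadratic in $H$, while a logarithmic number suffices if running time is ignored. We give a polynomial-time algorithm that, over an alphabet of size $k$, needs $\exp(O(\sqrt{\ln H\ln k}))$ sequences, up to polynomial factors in $k$, $\ln H$, the conditioning and the inverse accuracy. It requires no mixing, positivity or stationarity. Under the hypergraphic planted clique conjecture, we prove that at polynomial horizons this exponent is optimal up to a constant factor. For stationary models the obstruction disappears, and our bound becomes polylogarithmic in $H$.

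## 1 INTRODUCTION

Hidden Markov models (HMMs) describe a sequence of symbols as noisy readings of an unobserved Markov chain. They are a standard tool in speech recognition, computational biology and econometrics [5], where the model has to be inferred from sample sequences.

Often these sequences are long and few. One would then like to learn the law of a whole sequence of length $H$ from far fewer than $H$ examples. A model with $m$ states and $k\ge m$ symbols has $O(mk)$ parameters, so exhaustive search succeeds with a number of sequences logarithmic in $H$. This paper asks how much of that efficiency survives in polynomial time.

General HMMs are as hard to learn as noisy parities [15, 19]. Mossel and Roch [19] showed that the problem becomes tractable when the transition and emission matrices have full rank. Under the same condition, the spectral algorithm of Hsu, Kakade and Zhang [12] uses a number of sequences proportional to $H^2$. The quadratic factor persists in its extensions to reduced-rank models [21] and finitely correlated states [9], and algorithms with conditional queries [14, 16] also depend polynomially on $H$. Han, Jiang and Wu [11] attain redundancy logarithmic in $H$, in time $H^{O(mk)}$. Short-memory methods [10, 20] tabulate all windows of a given length, which costs at least a power of $H$ at the accuracy needed here. Local refinement by Newton or EM steps has been analysed under mixing and regularity conditions [18, 24].

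To our knowledge, it has remained open whether the rank condition allows a polynomial-time learner to use $H^{o(1)}$ sequences, and whether it allows polylogarithmically many. We answer the first question positively and, under a standard conjecture, the second negatively. Table 1 summarizes the picture.

| Method | Polynomial time | Sequences |
|---|---|---|
| Exhaustive search | no | $k^{2+o(1)}$ |
| Spectral algorithm [12] | yes | $k^{2a+O(1)}$ |
| **Thm. 2** | yes | $k^{9\sqrt a+O(1)}$ |
| **Thm. 3** (conditional lower bound) | yes | $k^{\Omega(\sqrt a)}$ |
| **Thm. 2**, stationary models | yes | $k^{O(1)}$ |

*Table 1: Sample complexity at horizon $H=k^a$, conditioning $1/k$ and constant accuracy. The hidden constants in the exponents do not depend on $a$.*

**Contributions** (i) We give a convex procedure that turns any rough parameter estimate into an accurate model of the whole sequence. (ii) We deduce that $\exp(O(\sqrt{\ln H\ln k}))$ sequences suffice for full-rank HMMs, and polylogarithmically many for stationary ones. (iii) We prove a conditional lower bound with the same exponent up to a constant factor. It applies to every efficient learner that outputs a sampler.

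**Paper Organization** Sec. 2 states the problem, and Sec. 3 describes the procedure. Secs. 4 and 5 contain the upper and lower bounds. Deferred proofs are in the supplementary material.

**Notations** We write $[k]=\{1,\dots,k\}$, $\delta_i$ for a standard basis vector, and $s_j(A)$ for the $j$-th largest singular value of $A$. The norm $\|\cdot\|_1$ is entrywise. For distributions, $\mathrm{hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le\mathrm{hel}$ and $\mathrm{hel}^2(p,q)\le\|p-q\|_1$. The letter $C$ denotes absolute constants, which we do not optimize. Running times count arithmetic operations on real numbers.

## 2 SEQUENCE LEARNING

In this section we fix the model and explain why parameter estimation alone does not reach long horizons.

**Background.** An HMM has hidden states $Z_t\in[m]$ and symbols $X_t\in[k]$, where $2\le m\le k$. It is specified by the law $\pi$ of $Z_1$ and by column-stochastic matrices
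$$T_{ji}=\mathbb P[Z_{t+1}=j\mid Z_t=i],\qquad O_{xi}=\mathbb P[X_t=x\mid Z_t=i].$$
Put $A_x=T\,\mathrm{diag}(O_{x1},\dots,O_{xm})$, and $A_w=A_{w_t}\cdots A_{w_1}$ for a word $w$ of length $t$. Started from a distribution $\nu$, the model emits $w$ with probability
$$P_\nu(w)=\mathbf 1^\top A_w\nu. \tag{1}$$
We abbreviate $P_i=P_{\delta_i}$, and write $P_\nu(\cdot\mid u)$ for the law of a continuation of the word $u$. The target $P$ is the law $P_\pi$ on $[k]^H$, with $H\ge3$.

**Learning Model.** A learner receives independent draws from $P$. It outputs a distribution $\hat P$, given by a sampler that runs in expected polynomial time, as with the generators of [15]. It *learns to accuracy $\varepsilon$* if $\mathrm{TV}(P,\hat P)\le\varepsilon$ with probability at least $9/10$.

Rounding all parameters at scale $\varepsilon/(kH)$ changes $P$ by $O(\varepsilon)$. Minimum distance selection [6] among the rounded models therefore learns from $O(mk\ln(kH/\varepsilon)/\varepsilon^2)$ sequences, in exponential time.

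**Remark 1 (Failure of Plug-In Estimates).** Let $O=T=I_2$, and let $\hat T$ have off-diagonal entries $\eta$. The two sequence laws are at distance $1-(1-\eta)^{H-1}$. Thus entrywise accuracy $\eta$ gives no guarantee for the plug-in model beyond $H\approx1/\eta$. With $N$ sequences, the accuracy $\eta\approx N^{-1/2}$ leads to $N\approx H^2$, and even $\eta\approx(NH)^{-1/2}$ leads to $N\approx H$.

## 3 EXPAND-FIT-CHAIN PROCEDURE

The procedure receives $N$ sequences, a degree $r$, a number $\sigma\le s_m(O)$ in $(0,1]$, and a *warm start of accuracy $\eta>0$*. By this we mean column-stochastic matrices $\hat T,\hat O$ whose entries are within $\eta$ of those of $T,O$, for some labelling of the states. Set
$$n=NH,\qquad L=\lceil 32m^5/\sigma^2\rceil\,\lceil5\log_2n\rceil,\qquad \gamma=4kL\eta,$$
and assume $\gamma\le1$. There are three steps.

- **(E)** Expand the law of a short window around the warm start, up to degree $r$.
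- **(F)** Fit the coefficients of the expansion, treated as free variables, by a convex program.
- **(C)** Chain the fitted conditional laws into a model of the whole sequence.

**Expand** Write $(T,O)=(\hat T,\hat O)+\eta\xi$, where $\xi\in[-1,1]^{m^2+mk}$ is unknown. For words of a fixed length $t\le2L$, formula (1) is a polynomial
$$P_i(w)=\sum_\alpha f_{i,\alpha}(w)\,\xi^\alpha$$
with known, nonnegative coefficients. Setting every entry of $\xi$ to $z\ge0$ and computing column sums gives
$$\sum_w\sum_\alpha f_{i,\alpha}(w)z^{|\alpha|}=(1+zm\eta)^t(1+zk\eta)^t\le e^{z\gamma}. \tag{2}$$

Let $\bar P$ be the distribution proportional to $\sum_{i,\alpha}f_{i,\alpha}$. It is the law of a known HMM, whose start is uniform and whose matrices are obtained by adding $\eta$ to every entry of $\hat T,\hat O$ and normalizing. Define the features
$$\phi(w)=\big(f_{i,\alpha}(w)/\bar P(w)\big)_{i\in[m],\,|\alpha|\le r}\in\mathbb R^D,\qquad D\le m(2k^2+1)^r\le k^{4r+1}.$$
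They are computed by evaluating (1) over polynomials truncated at degree $r$. Let $R=\sum_i\sum_{|\alpha|>r}f_{i,\alpha}$ be the discarded part. Taking $z=1$ and $z=1/\gamma$ in (2), we obtain
$$\|\phi(w)\|_1\le3m,\qquad \sum_wR(w)\le3m\gamma^{r+1}. \tag{3}$$

**Fit** Cut $[H]$ into consecutive blocks $I_1,\dots,I_J$. The first has length in $[L,2L)$ and the others have length $L$. If $H<L$, there is a single block. *Window* $1$ is $I_1$. For $j\ge2$, window $j$ consists of $I_j$ and the $L$ preceding times.

We form three groups of windows: $j=1$, even $j$, and odd $j\ge3$. Within a group, windows are disjoint and have equal length. Each nonempty group is fitted separately.

Fix a group, and let $W_1,\dots,W_{n'}$ be the words seen in its windows over all $N$ sequences, so that $N\le n'\le n$. Simulate $\bar W_1,\dots,\bar W_{n^7}$ independently from $\bar P$. Let $\mathrm{Log}$ equal $\ln$ on $[1/n,\infty)$, extended to the left by its tangent at $1/n$. Put $g_c=\max\{\langle c,\phi\rangle,1/n\}$ and
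$$F(c)=\frac1{n^7}\sum_{l}g_c(\bar W_l)-\frac1{n'}\sum_{l}\mathrm{Log}\langle c,\phi(W_l)\rangle,\qquad c\in[-1,1]^D. \tag{4}$$
This function is convex and $3m(n+1)$-Lipschitz. The projected subgradient method finds $\hat c$ with $F(\hat c)\le\min F+1/n$ in time polynomial in $n$, $k$ and $D$. The fitted law is $q=q_{\hat c}$, where
$$q_c=g_c\bar P/\kappa_c,\qquad \kappa_c=\sum_wg_c(w)\bar P(w).$$

**Chain** The output $\hat P$ draws the first block from the law fitted to window $1$. For $j\ge2$, it draws block $j$ from $q(\cdot\mid u)$, where $u$ consists of the preceding $L$ symbols and $q$ belongs to the group of window $j$.

To sample from $q(\cdot\mid u)$, draw $v\sim\bar P(\cdot\mid u)$ and accept it with probability $g_{\hat c}(uv)/(3m)\ge1/(3mn)$. The first block is sampled in the same way with $u$ empty. Since $g_{\hat c}\in[1/n,3m]$, the normalizing constants can be estimated by simulation, so $\hat P$ can also be evaluated to any inverse polynomial relative accuracy.

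## 4 LONG-HORIZON LEARNING BOUNDS

We first analyse the procedure for an arbitrary warm start. This part makes no assumption on $T$ or $\pi$.

**Theorem 1.** *Let $s_m(O)\ge\sigma$, and fix a warm start of accuracy $\eta$. If $\gamma^{r+1}\le n^{-5}$ and $N\ge3D$, then*
$$\mathbb E\,\mathrm{hel}^2(P,\hat P)\le C\,\frac{mD\ln(NH)}{N}.$$

The proof rests on three lemmas, proved in App. B. The first two are stated under the hypotheses of the theorem, which imply $3m\le n$ and $D\le n$.

The first lemma says that $L$ symbols make the initial state irrelevant. Exponential forgetting for observable models is due to Golowich, Moitra and Rohatgi [10]. We include a short proof of the form we need, combining the entropy argument of [8] with the exterior square used in [2].

**Lemma 1.** *For every distribution $\nu$, with $u$ of length $L$ and continuations of any fixed length,*
$$\sum_i\nu_i\,\mathbb E_{u\sim P_i}\|P_i(\cdot\mid u)-P_\nu(\cdot\mid u)\|_1\le n^{-3}.$$

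Without mixing, the frequencies of the hidden states need not concentrate. We therefore compare the fitted law with the mixture that was actually sampled.

**Lemma 2.** *Fix a group. Let $n_i$ be the number of its training windows that start in hidden state $i$, and let $\nu_i=n_i/n'$. With probability at least $1-3/n$,*
$$n'\,\mathrm{hel}^2(P_\nu,q)\le\Gamma:=CD\ln n.$$

The third lemma is a truncated form of the subadditivity of the Hellinger distance [13].

**Lemma 3.** *Let $P,Q$ be laws on a finite product space. Let $\Delta_j$ be the squared Hellinger distance between their conditional laws of coordinate $j$ given the earlier coordinates. Then*
$$\mathrm{hel}^2(P,Q)\le88\,\mathbb E_P\min\Big\{1,\sum_j\Delta_j\Big\}.$$

*Proof of Theorem 1.* We apply Lem. 3 to $P$ and $\hat P$, with blocks as coordinates. The conclusion of Lem. 2 fails for some group with probability at most $9/n$, and this event contributes at most $18/n$. We bound the contribution of its complement.

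For the first block, $n'=N$ and $\nu$ is the empirical law of $N$ draws from $\pi$. Hence
$$\Delta_1\le2\,\mathrm{hel}^2(\pi,\nu)+2\Gamma/N,\qquad \mathbb E\,\mathrm{hel}^2(\pi,\nu)\le\mathbb E\chi^2(\nu\|\pi)\le m/N.$$

For the other blocks, condition on the training data, their hidden states and the fitted laws, and draw a fresh sequence. For $j\ge2$, let $z_j$ be its hidden state at the start of window $j$, and let $u_j$ be the first $L$ symbols of that window. Let $b_j$ be the law of $z_j$ given the symbols before the window. The true conditional law of block $j$ is $P_{b_j}(\cdot\mid u_j)$. With $\nu$, $q$ and $(n_i)$ taken from the group of window $j$, define
$$S_1=0,\qquad S_j=S_{j-1}+4\Gamma/n_{z_j},\qquad\text{where }1/0=\infty.$$

On the event $\{S_j\le1\}$ we have $\nu_{z_j}\ge1/n$. On this event we use the triangle inequality along the four laws
$$P_{b_j}(\cdot\mid u_j),\qquad P_{z_j}(\cdot\mid u_j),\qquad P_\nu(\cdot\mid u_j),\qquad q(\cdot\mid u_j).$$
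By Lem. 1 applied to $b_j$, the first squared distance has expectation at most $n^{-3}$. Given $z_2,\dots,z_j$, the word $u_j$ has law $P_{z_j}$. By Lem. 1 applied to $\nu$, the second squared distance therefore has conditional expectation at most $n^{-2}$.

For the third, put $\tilde q(uv)=P_\nu(u)q(v\mid u)$. Data processing gives $\mathrm{hel}(\tilde q,q)\le\mathrm{hel}(P_\nu,q)$, so
$$\sum_i\nu_i\,\mathbb E_{u\sim P_i}\mathrm{hel}^2\big(P_\nu(\cdot\mid u),q(\cdot\mid u)\big)=\mathrm{hel}^2(P_\nu,\tilde q)\le4\Gamma/n'.$$
The third squared distance thus has conditional expectation at most $4\Gamma/n_{z_j}$. Altogether,
$$\mathbb E\big[\Delta_j\mathbb 1\{S_j\le1\}\big]\le6n^{-2}+3\,\mathbb E\big[(S_j-S_{j-1})\mathbb 1\{S_j\le1\}\big].$$
Summing over $j$ and adding $\mathbb P[S_J>1]$, we get
$$\mathbb E\min\Big\{1,\sum_{j\ge2}\Delta_j\Big\}\le\frac6n+4\,\mathbb E\min\{1,S_J\}.$$

It remains to average over the training data. For a given group, let $n_i^+$ count the windows of the fresh sequence that start in state $i$. Then $S_J$ is a sum of at most $2m$ terms $4\Gamma n_i^+/n_i$, and
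$$\min\Big\{1,\frac{4\Gamma n_i^+}{n_i}\Big\}\le(4\Gamma+1)\frac{n_i^+}{n_i+n_i^+},$$
with the convention $0/0=0$. The $N+1$ sequences are exchangeable, so the last fraction has expectation at most $1/(N+1)$. Therefore $\mathbb E\min\{1,S_J\}\le2m(4\Gamma+1)/N$, and Lem. 3 gives the result. ∎

To obtain a warm start we need the first of the following conditions. The second is optional.

**(FR)** *Full rank.* $s_m(O)\ge\sigma$, $s_m(T)\ge\sigma$ and $\min_i\pi_i\ge\sigma$.

**(OC)** *Occupancy.* $\frac1{H-2}\sum_{t\le H-2}\mathbb P[Z_t=i]\ge\sigma$ for every state $i$.

Condition (FR) is the quantitative form of the rank condition in [12]. The bounds there involve $s_m(O)$ and the $m$-th singular value of $OT\,\mathrm{diag}(\pi)O^\top$. The latter is at least $\sigma^4$ under (FR), and is always at most $m^{3/2}\min\{s_m(T),\min_i\pi_i\}$. If $\pi$ is stationary, then (FR) implies (OC).

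The next result is the method of moments of [1, 19] in perturbation form. Its proof is recalled in App. A.

**Proposition 1.** *There is a randomized polynomial-time algorithm with the following property. Given $m$ and an array within Euclidean distance $\zeta$ of the law of $(X_1,X_2,X_3)$ under an HMM satisfying (FR), it returns a warm start of accuracy $(k/\sigma)^C\zeta$ with probability at least $0.99$.*

We can now state the main upper bound.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. There is an algorithm, with running time polynomial in $N$ and $H$, that learns every HMM satisfying (FR) to accuracy $\varepsilon$ from $2N$ sequences whenever*
$$N\ \ge\ \frac1{\varepsilon^2}\Big(\frac{k\ln(H/\varepsilon)}{\sigma}\Big)^{C}\exp\big(9\sqrt{\ln H\,\ln k}\big). \tag{5}$$
*For HMMs that also satisfy (OC), the same holds without the exponential factor.*

*Proof.* We use $N$ sequences for the warm start and the other $N$ for the procedure of Sec. 3.

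The empirical law of the first three symbols has mean squared Euclidean error at most $1/N$. By Markov's inequality and Prop. 1, with probability at least $0.98$ we obtain accuracy $\eta=(k/\sigma)^{O(1)}N^{-1/2}$. Since $L\le(k/\sigma)^{O(1)}\ln(NH)$, a large enough constant in (5) gives $\gamma\le N^{-1/4}$. Choose
$$r=\lfloor20\ln n/\ln N\rfloor,$$
so that $\gamma^{r+1}\le n^{-5}$. As $\ln N\ge9\sqrt{\ln H\ln k}$,
$$mD\le k^{4r+2}\le k^{82+80\ln H/\ln N}\le k^{82}\exp\big(9\sqrt{\ln H\ln k}\big).$$
Hence (5) ensures that $N\ge3D$ and that the bound of Thm. 1 is at most $\varepsilon^2/20$. Markov's inequality proves the first claim.

Under (OC), we instead average the indicator arrays of all $N(H-2)$ consecutive triples. Let $\hat\nu$ be the empirical law of their initial hidden states. The difference between this average and the triple law $P_{\hat\nu}$ is the average of the terms $\delta_{(X_t,X_{t+1},X_{t+2})}-P_{Z_t}$. Within each residue class of $t$ modulo $3$, these are martingale differences with second moment at most $1$. The mean squared error is therefore at most $3/(N(H-2))\le9/n$.

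Each $\hat\nu_i$ is an average of $N$ independent variables in $[0,1]$ with mean at least $\sigma$. By Hoeffding's inequality, $\min_i\hat\nu_i\ge\sigma/2$ with probability at least $0.99$. We can then apply Prop. 1 to the HMM $(\hat\nu,T,O)$. With probability at least $0.97$ it gives $\eta=(k/\sigma)^{O(1)}n^{-1/2}$, so that $\gamma\le n^{-1/4}$. Now $r=19$ is admissible, and we conclude as before. ∎

For every $\alpha>0$, the exponential factor in (5) is at most $H^\alpha k^{21/\alpha}$. Any fixed power of the horizon, however small, is thus compatible with polynomial dependence on everything else. The square root comes from a balance. A warm start from $N$ sequences calls for degree $r\approx\ln H/\ln N$, and the resulting $k^{O(r)}$ coefficients must in turn be fitted from $N$ sequences.

## 5 COMPUTATIONAL LOWER BOUND

We now show that this balance is inherent. We use the following special case of the hypergraphic planted clique conjecture [3, 17, 25], which covers all clique sizes polynomially below the square root of the number of vertices.

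**(HPC)** *Hypergraphic planted clique.* Fix any $r\ge3$. Consider an $r$-uniform hypergraph on $rd$ vertices whose hyperedges are present independently with probability $1/2$. In the planted model, all hyperedges inside a uniformly random set of $\lceil d^{1/3}\rceil$ vertices are added. No randomized polynomial-time test between the two models has a sum of error probabilities whose limit superior, as $d\to\infty$, is below $1/2$.

**Theorem 3.** *Assume (HPC). There is an absolute $\varepsilon_0>0$ such that the following holds for every integer $a\ge336^2$. No polynomial-time algorithm learns, for all large $k$, every HMM satisfying (FR) with $\sigma=1/k$ to accuracy $\varepsilon_0$ at horizon $H=k^a$ from $k^{\sqrt a/700}$ sequences.*

At this horizon $k^{\sqrt a}=\exp\sqrt{\ln H\ln k}$. So the constant $9$ in (5) cannot be replaced by one below $1/700$, and no bound polynomial in $k/\sigma$ and $\ln H$ is possible.

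**Hard Instances.** The model has parameters $\eta\in(0,1)$ and $\beta\in(0,1/2)$, and a secret $\theta=(\theta_1,\dots,\theta_r)$ with $\theta_j\in\{0,1\}^d$. A hidden state consists of a *position* $(j,i)\in[r]\times[d]$ and a *mode* in $\{+,-,\mathsf A,\mathsf F,\mathsf B\}$. We call $j$ the layer. The state emits its position together with a *tag*, drawn uniformly from the following set.

| Mode | Layer $j<r$ | Layer $j=r$ |
|---|---|---|
| sign $y$ | $\{y,\bot\}$ | $\{y\}$ |
| $\mathsf A$ | $\{\mathsf A,+,-,\bot\}$ | $\{\mathsf A\}$ |
| $\mathsf F$ | $\{\mathsf F,+,-\}$ | $\{\mathsf F\}$ |
| $\mathsf B$ | $\{\mathsf B,+,-,\bot\}$ | $\{\mathsf B,+,-\}$ |

Thus $m=5rd$ and $k=6rd$. The initial state is uniform. At each step the chain stays put with probability $3/4$, *ticks* with probability $1/8$, and *advances* with probability $1/8$. A tick keeps the position. An advance moves to the next layer, cyclically, with a fresh uniform index $i$. The mode evolves as follows.

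- On an advance to $(1,i)$, it is redrawn. With probability $\beta$ it is a random sign with mean $\eta\theta_1(i)$. Otherwise it is uniform on $\{\mathsf A,\mathsf F\}$.
- On an advance to $(j,i)$ with $j\ge2$, a sign is multiplied by an independent sign with mean $\eta\theta_j(i)$. A tick leaves a sign unchanged.
- On a tick, or an advance to a layer $j\ge2$, mode $\mathsf A$ becomes uniform on $\{\mathsf A,\mathsf F\}$, while $\mathsf F$ and $\mathsf B$ become $\mathsf B$.

The advances to layer $1$ are visible. They cut the output into an initial segment followed by i.i.d. *rounds*, with law
$$p_\theta=\beta\,p^{\rm sign}_\theta+(1-\beta)\,p^{\rm mask}$$
according to the type of mode drawn. A round is *clean* if all its tags in layers $j<r$ are $\bot$ and its first tag in layer $r$ is a sign. This sign is its *label*, and the tuple $(i_1,\dots,i_r)$ of its indices is its *cell*.

Revealing the intermediate signs is what gives $O$ full rank. The rounds in which this happens, however, are hidden among the far more frequent mask rounds.

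**Lemma 4.** *For large $d$ the model satisfies (FR) with $\sigma=1/k$. A round is clean with probability $\beta9^{1-r}$. The cell of a clean round is uniform, and given its positions the label has mean $\eta^r\prod_j\theta_j(i_j)$. If $\tilde p_\theta$ equals $p_\theta$ on clean rounds and $p_0$ on the others, then*
$$\mathrm{hel}^2(p_\theta,\tilde p_\theta)\le2^{r+2}\beta^{1+1/125}.$$

By this lemma, when $\beta$ and $\eta$ are small the secret affects the data essentially only through the tensor $\theta_1\otimes\cdots\otimes\theta_r$. Such data can be simulated from a hypergraph, and a learned sampler then reveals whether the tensor is zero. The proofs of Lem. 4 and Thm. 3 are in App. B.

## 6 CONCLUSIONS

We have studied the cost of the horizon in polynomial-time learning of full-rank HMMs. It is at most $\exp(O(\sqrt{\ln H\ln k}))$, and under (HPC) this exponent is tight up to a constant factor at polynomial horizons. The cost comes from states that are common at the start of a sequence and rare afterwards. When every state keeps being visited, it drops to a polylogarithmic factor. Our learner does not output an HMM, and the degrees of our polynomials are large. Finding a practical proper learner and determining the constant in the exponent remain open.

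# Supplementary material

App. A records two known algorithmic tools. App. B proves Lems. 1–4 and Thm. 3.

## A Background

### A.1 Method of Moments

We recall the proof of Prop. 1. Write poly for $(k/\sigma)^{O(1)}$. We may assume $\zeta\le1/\mathrm{poly}$, since otherwise any stochastic matrices will do.

Let $M_x(x'',x')=\mathbb P[X_1=x',X_2=x,X_3=x'']$ and $M=\sum_xM_x$. With $U=OT$ and $V=T\,\mathrm{diag}(\pi)O^\top$, we have $M_x=U\,\mathrm{diag}(O_{x\cdot})V$ and $M=UV$. Hence $s_m(M)\ge\sigma^5$ and
$$G_x:=M_xM^+=U\,\mathrm{diag}(O_{x\cdot})U^+.$$
Truncate the estimate of $M$ to rank $m$. The perturbation bound for pseudo-inverses of equal rank [22] then gives each $G_x$ up to error $\mathrm{poly}\cdot\zeta$.

Draw $\omega$ uniformly from $[1,2]^k$. The matrix $G=\sum_x\omega_xG_x$ is diagonalizable, and its nonzero eigenvalues are $\langle\omega,O\delta_i\rangle\in[1,2]$. Two columns of $O$ differ by at least $\sigma/\sqrt k$ in some coordinate, so these eigenvalues are $1/\mathrm{poly}$-separated with probability at least $0.99$. Their spectral projectors $\Pi_i=U\delta_i\delta_i^\top U^+$ have norm at most poly. The resolvent of $G$ is therefore bounded by poly on circles around its eigenvalues whose radius is a third of the smallest gap. By the Riesz integral formula, the projectors of the $m$ leading eigenvalues of the estimated matrix are within $\mathrm{poly}\cdot\zeta$ of the $\Pi_i$, in some order.

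Finally,
$$O_{xi}=\mathrm{tr}(\Pi_iG_x),\qquad U\delta_i=\frac{\Pi_iM\mathbf 1}{\mathbf 1^\top\Pi_iM\mathbf 1},\qquad T=O^+U.$$
The denominator equals $(T\pi)_i\ge\sigma^2$, so each formula magnifies errors by at most poly. Projecting the estimated columns onto the simplex completes the proof. ∎

### A.2 Robust Mean Estimation

We use the following result [7, Thm. 3.2]. There are absolute constants $\varepsilon_1,C_1>0$ and a polynomial-time algorithm with this property. Take $\Theta(p\ln p)$ independent samples from a distribution on $\mathbb R^p$ with covariance at most $I$, and replace an $\varepsilon_1$ fraction of them arbitrarily. From the modified samples, the algorithm returns a point within Euclidean distance $C_1$ of the mean with probability at least $9/10$.

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Define
$$\Psi_t=\sum_{w\in[k]^t}\sqrt{s_1(A_w)s_2(A_w)}.$$
The product $s_1s_2$ is the operator norm of the exterior square, so $\Psi_{t+t'}\le\Psi_t\Psi_{t'}$. Also $\Psi_t\le\sum_w\|A_w\|_1=m$.

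Let $L_0=\lceil32m^5/\sigma^2\rceil$, and start the chain from the uniform distribution. By the chain rule for mutual information, some $t<L_0$ satisfies
$$I(Z_1;X_{t+1}\mid X_1,\dots,X_t)\le\ln m/L_0.$$
For a word $w$ of length $t$ and probability $p(w)>0$, the matrix $K_w=A_w/(mp(w))$ is the conditional law of $(Z_{t+1},Z_1)$. Let $K_w'$ be the product of its marginals, which has rank one. Then $OK_w$ is the conditional law of $(X_{t+1},Z_1)$, and $OK'_w$ is the product of its marginals. Moreover,
$$\sigma\,s_2(K_w)\le\sigma\|K_w-K_w'\|_F\le\|OK_w-OK'_w\|_1.$$
The inequalities of Pinsker and Jensen give $\mathbb E\,s_2(K_w)\le\sigma^{-1}\sqrt{2\ln m/L_0}$. Since $s_1(K_w)\le1$,
$$\Psi_t\le m\Big(\frac{2\ln m}{\sigma^2L_0}\Big)^{1/4}\le\frac12.$$
As $\Psi_0=1$, we have $t\ge1$. Submultiplicativity now yields $\Psi_L\le m2^{-L/L_0}\le mn^{-5}$.

Fix $u$ of length $L$ with $s=P_\nu(u)>0$, and put $K=A_u\mathrm{diag}(\nu)$. A continuation depends on the past only through the next hidden state. Hence the contribution of $u$ to the sum in the lemma is at most
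$$\sum_{j,i}\Big|K_{ji}-\frac{(K\mathbf 1)_j(\mathbf 1^\top K)_i}{s}\Big|\le\frac1s\sum_{j,j',i,i'}|K_{ji}K_{j'i'}-K_{ji'}K_{j'i}|\le\frac{m^2s_1(A_u)s_2(A_u)}{s}.$$
The last step uses that every $2\times2$ minor of $A_u$ is at most $s_1(A_u)s_2(A_u)$ in absolute value. The contribution is also at most $2s$. Taking the geometric mean of the two bounds and summing over $u$ gives $\sqrt2\,m\Psi_L\le n^{-3}$. ∎

### B.2 Proof of Lemma 2

We follow the classical analysis of approximate maximum likelihood [23]. Let $\mathcal C$ be the grid of mesh $n^{-3}$ in $[-1,1]^D$, which has at most $(3n^3)^D$ points. By (3), rounding $c$ to $c'\in\mathcal C$ changes $g_c$ by at most $n^{-2}$. Since $g_c,g_{c'}\ge1/n$, it follows that
$$|\ln(q_c/q_{c'})|\le2/n. \tag{6}$$
We use three events, each of probability at least $1-1/n$.

*Simulation error.* The first term of (4) is within $2/n$ of $\kappa_c$ for every $c$. This follows from $0\le g_c\le n$, Hoeffding's inequality, a union bound over $\mathcal C$, and rounding.

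*Remainder.* Every training word $W$, with initial hidden state $i$, satisfies $R(W)\le P_i(W)/n^2$. Indeed, (3) gives $\sum_wR(w)\le n^{-4}$, so each of the at most $n$ words violates this with probability at most $n^{-2}$. Since $\nu_i\ge1/n$ for every state that occurs, on this event $R(W_l)\le P_\nu(W_l)/n$ for all $l$.

*Likelihood ratios.* For all $c\in\mathcal C$,
$$n'\,\mathrm{hel}^2(P_\nu,q_c)\le\sum_l\ln\frac{P_\nu(W_l)}{q_c(W_l)}+2\ln\big(n(n+1)^m|\mathcal C|\big). \tag{7}$$
To see this, prepare for each state $i$ an independent stack of i.i.d. runs started from $i$. Each run covers one window and includes its hidden states. Generate the training data in time order, taking the next run from stack $i$ whenever a window of the group starts in state $i$. The windows are disjoint, so by the Markov property this produces the correct law. The training words are then the first $n_i$ words $W_{i,1},W_{i,2},\dots$ of each stack.

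For a *fixed* vector $(n_i)$ with sum $n'$, and the corresponding $\nu$, independence and the AM–GM inequality give
$$\mathbb E\prod_i\prod_{l\le n_i}\sqrt{\frac{q_c}{P_\nu}(W_{i,l})}=\prod_{i:\,n_i>0}\Big(\mathbb E_{P_i}\sqrt{\frac{q_c}{P_\nu}}\Big)^{n_i}\le\Big(\mathbb E_{P_\nu}\sqrt{\frac{q_c}{P_\nu}}\Big)^{n'}\le e^{-n'\mathrm{hel}^2(P_\nu,q_c)/2}.$$
Markov's inequality and a union bound over $c$ and $(n_i)$ prove (7).

Suppose now that all three events hold. Put $c^*_{i,\alpha}=\nu_i\xi^\alpha\in[-1,1]$. Then $|\langle c^*,\phi\rangle\bar P-P_\nu|\le R$ pointwise. Consequently $\kappa_{c^*}\le1+2/n$, and $\langle c^*,\phi\rangle\ge(1-1/n)P_\nu/\bar P>0$ at every training word. Since $\mathrm{Log}\ge\ln$ on $(0,\infty)$,
$$F(c^*)\le1+\frac6n-\frac1{n'}\sum_l\ln\frac{P_\nu}{\bar P}(W_l).$$
In the other direction, $\mathrm{Log}\langle c,\phi\rangle\le\ln g_c$ and $\kappa_c\ge1+\ln\kappa_c$ give
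$$F(\hat c)\ge1-\frac2n-\frac1{n'}\sum_l\ln\frac{q}{\bar P}(W_l).$$
As $F(\hat c)\le F(c^*)+1/n$, we obtain $\sum_l\ln(P_\nu/q)(W_l)\le9$. By (6), the same sum is at most $11$ for the rounding $c'$ of $\hat c$, and $\mathrm{hel}^2(q,q_{c'})\le C/n^2$. Inequality (7) at $c'$, the triangle inequality and $m\le D$ complete the proof. ∎

### B.3 Proof of Lemma 3

Fix versions of all conditional laws, and let $\mu=\mathbb E_P\min\{1,\sum_j\Delta_j\}$. Define $Q'$ by using the $j$-th conditional law of $Q$ when $\Delta_1+\dots+\Delta_j\le1$, and that of $P$ otherwise. This condition depends only on the coordinates before $j$.

Let $\Delta_j'$ be the conditional squared distances between $P$ and $Q'$, and let $s=\sum_j\Delta_j'$. Then $s\le1$ and $\mathbb E_Ps\le\mu$. Put $Y=\sqrt{Q'/P}$ and $\Pi=\prod_j(1-\Delta_j'/2)$. Successive conditioning gives $\mathbb E_P[Y/\Pi]=1$, and $1/\Pi\le(1-s/2)^{-1}\le1+s$. With $h=\mathrm{hel}(P,Q')$, the Cauchy–Schwarz inequality yields
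$$h^2/2=1-\mathbb E_PY\le\mathbb E_P[Ys]=\mathbb E_Ps+\mathbb E_P[(Y-1)s]\le\mu+h\sqrt\mu.$$
Hence $h^2\le8\mu$.

The laws $Q$ and $Q'$ agree outside the event $E=\{\sum_j\Delta_j>1\}$, and $Q'(E)\le2P(E)+2h^2\le18\mu$. Thus $\mathrm{hel}^2(Q,Q')\le36\mu$, and $\mathrm{hel}^2(P,Q)\le16\mu+72\mu$. ∎

### B.4 Proof of Lemma 4

*Conditioning.* We have $\pi_i=1/m$. Since $T=\frac34I+\frac14T'$ with $T'$ stochastic, $\|Tv\|_1\ge\|v\|_1/2$ for every $v$, and so $s_m(T)\ge1/(2\sqrt m)$. The matrix $O$ is block diagonal over positions, with only two distinct blocks. After the row $\bot$ is deleted, each block is triangular with nonzero diagonal. Hence $s_m(O)$ is bounded below by an absolute constant.

*Clean rounds.* Suppose a mask round shows a sign on entering layer $r$. Then its mode is $\mathsf B$, so it was in mode $\mathsf F$ in an earlier layer, where it emitted a tag other than $\bot$. Mask rounds are therefore never clean.

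The time $\tau$ spent in a layer is geometric with parameter $1/8$, and $\mathbb E\,2^{-\tau}=1/9$. A sign round is thus clean with probability $9^{1-r}$, independently of its indices and signs. Its label is a product of $r$ conditionally independent signs, which gives the stated mean. In particular, $\tilde p_\theta$ is a probability distribution.

*Other rounds.* Let $w$ be a round of length $\ell$ that is not clean and can be produced by the sign modes. It has a first sign tag in some layer $j<r$. The mask can produce $w$ along the mode path $\mathsf A\cdots\mathsf A\mathsf F\mathsf B\cdots\mathsf B$, with $\mathsf F$ at the time of that tag. Given the positions, each mode choice on this path has probability at least $1/14$, and each tag has probability at least $1/4$. The positions have the same law in all rounds, so
$$p^{\rm mask}(w)\ge56^{-\ell}\max\{p^{\rm sign}_\theta(w),p^{\rm sign}_0(w)\}.$$

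Let $\ell_0=\ln(1/\beta)/(2\ln56)$. We use $(\sqrt x-\sqrt y)^2\le(x-y)^2/\min\{x,y\}$ for rounds with $\ell\le\ell_0$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ for the others. This gives
$$\mathrm{hel}^2(p_\theta,\tilde p_\theta)\le4\beta^2\,56^{\ell_0}+2\beta\,\mathbb P[\ell>\ell_0].$$
The first term equals $4\beta^{3/2}$. Since $\mathbb E(16/15)^\tau=2$, we have $\mathbb P[\ell>\ell_0]\le2^r(15/16)^{\ell_0}\le2^r\beta^{1/125}$. The claim follows. ∎

### B.5 Proof of Theorem 3

Let $\varepsilon_0=\varepsilon_1/2$, with $\varepsilon_1$ from App. A.2, and suppose that such a learner exists. Set
$$r=16\Big\lfloor\frac{\sqrt a}{336}\Big\rfloor,\quad N=d^{r/16},\quad\eta=d^{-r},\quad\rho=\eta^r,\quad\beta=\frac{d^{2r^2+3r/4}}{H},$$
where $H=k^a$ and $k=6rd$. Asymptotic notation refers to $d\to\infty$ with $a$ fixed. For large $d$ we have $N\ge k^{\sqrt a/700}$. Since $a\ge403r^2$,
$$\beta\le d^{-400r^2},\qquad N\beta H\le d^{3r^2},\qquad\beta Hd^{-r}\rho^2=d^{-r/4}. \tag{8}$$

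Split the vertices of the input hypergraph into $r$ fixed parts of size $d$. For a cell $e\in[d]^r$, let $Y_e=1$ if the corresponding hyperedge is present, and $Y_e=-1$ otherwise. In the planted model, let $\theta_j$ be the indicator of the clique in part $j$. In the null model, let $\theta=0$.

Given $\theta$, we have $Y_e=1$ on the $K=\prod_j\|\theta_j\|_1$ planted cells, and the other $Y_e$ are independent uniform signs. In the planted model $K=\Theta(d^{r/3})$ with probability $1-o(1)$, and we condition on such a $\theta$.

**Simulating the sample.** Using the HMM with secret $0$, generate $N$ initial segments, each followed by $H$ rounds. For a cell $e$, let $y\in\{\pm1\}^{n_e}$ list the labels of all clean rounds with that cell, and let $S$ be their sum. Given everything else, $y$ is uniform.

We now apply a simple variant of the rejection kernels of [4]. Put $\lambda=\operatorname{artanh}\rho\le2\rho$. Keep $y$ with probability $(1+Y_e\tanh(\lambda S))/2$. Otherwise replace it by $-y$, flipping all layer-$r$ tags of these rounds. The new labels have law
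$$2^{-n_e}\big(1+Y_e\tanh(\lambda S)\big). \tag{9}$$
Finally, truncate each sequence to length $H$.

On a cell that is not planted, averaging (9) over $Y_e$ gives the uniform law, independently across cells. In the null model the simulation is therefore exact.

On a planted cell, (9) equals $2^{-n_e}e^{\lambda S}/\cosh(\lambda S)$. Independent signs with mean $\rho$ have law $2^{-n_e}e^{\lambda S}/(\cosh\lambda)^{n_e}$. The KL divergence of the first law from the second is
$$n_e\ln\cosh\lambda-\mathbb E\ln\cosh(\lambda S)\le\frac{\lambda^4\,\mathbb ES^4}{12}\le\frac{\lambda^4n_e^2}{4}.$$
Here we used $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$, and that $|S|$ has the same law under (9) as under uniform signs.

The count $n_e$ is binomial with mean at most $N\beta Hd^{-r}$, and this bound exceeds $1$. By (8), the expected divergence summed over the planted cells is
$$O(KN^2d^{-r/2})=O(d^{-r/24}).$$
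So the simulated rounds are within $o(1)$ in total variation of $NH$ independent draws from $\tilde p_\theta$.

By Lem. 4 and (8), replacing $\tilde p_\theta$ by $p_\theta$ costs a squared Hellinger distance of $O(N\beta H\,\beta^{1/125})=o(1)$. An initial segment involves fewer than $r$ biased signs, so using secret $0$ in these segments costs at most $Nr\eta=o(1)$ in total variation. Hence the simulated sample is within $o(1)$ of $N$ independent sequences from the HMM with secret $\theta$. In both models, the learner returns an $\varepsilon_0$-accurate sampler with probability at least $9/10-o(1)$.

**Testing the sampler.** Let $H'=\lfloor H/(16r)\rfloor$ and $s^2=H'\beta9^{1-r}d^{-r}$. For a run of the HMM, define
$$V=\frac1s\sum y\,\delta_e\in\mathbb R^{d^r},$$
where the sum is over the clean rounds among the first $H'$ rounds, with labels $y$ and cells $e$. By Lem. 4, each round contributes a vector with second moment matrix $I/H'$. The rounds are independent, so $V$ has covariance at most $I$. Its mean is $s\rho\,\theta_1\otimes\cdots\otimes\theta_r$. This is zero in the null model. In the planted model, by (8), its squared norm is
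$$s^2\rho^2K=\Theta(d^{r/12}).$$

A round has mean length $8r$. By Chebyshev's inequality, the initial segment and the first $H'$ rounds end before time $H$ with probability $1-o(1)$. We compute $V$ from a sequence of length $H$, setting it to zero when this is impossible. If the sequence comes from an accurate sampler, the result is within $\varepsilon_0+o(1)$ of the law of $V$ in total variation. By coupling, independent such draws form a sample from the law of $V$ with at most an $\varepsilon_1$ fraction replaced, with probability $1-o(1)$.

Apply the algorithm of App. A.2 to these draws, and declare "planted" when its output has norm greater than $C_1$. In each model, the error probability is at most $1/5+o(1)$. The test takes expected time polynomial in $d$, and a polynomial time limit changes its errors by $o(1)$. The sum of the two errors is at most $2/5+o(1)$, which contradicts (HPC). ∎
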